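\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Jl}{J^{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}

\title{The price of convexity in the control of storage\\
  for arbitrage and buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A store used for arbitrage and buffering may be controlled by
  re-solving, after each random shock, a deterministic problem in
  which future shocks are replaced by ``insurance'' costs on the level
  of the store.  Cruise and Zachary showed that the right insurance
  costs make this control optimal, and gave an efficient algorithm
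  which assumes them to be convex.  We determine how much that
  assumption can lose.  The stochastic problem is itself convex, the
  shocks are independent, and the insurance functions are fixed in
  advance with complete knowledge of the problem.  When costs are
  measured in excess of those of a frictionless store, the worst-case
  ratio of the best convex choice to the optimum is exactly the
  reciprocal of the probability that no shock occurs between the first
  and last periods.  It can thus be exponential in the expected
  number~$N$ of such shocks.  For a store which earns nothing by
  selling and faces only outages, the reliability of the optimal
  control can be matched at a cost ratio of $1+N$, and this order is
  best possible.  For a fixed quadratic market impact, no rate
  constraints and a small shock probability~$p$, the worst-case
  long-run loss per period is of order~$p^2$.  Discounting the
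  deterministic problem by the probability of no shock removes the
  loss, and we find the exact worst-case ratio under every milder
  discounting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An energy store which trades in a market, and which also stands ready
to cover outages or forecast errors, faces a stochastic control
problem.  Its operator would usually prefer to solve a deterministic
convex problem, and to account for the uncertainty by adding a penalty
on the level of the store.  Much effort may then go into estimating or
tuning the penalty.  It is useful to know beforehand how good the
result of that effort can be.

Cruise and Zachary~\cite{CZ} give this procedure a precise basis.  Let
$C_t(x)$ be the cost of raising the level of the store by $x$ in
period~$t$.  They define an \emph{insurance} cost $A_t(y)$ as the
expected extra cost, present and future, of a shock in period~$t$ when
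the planned level is~$y$.  The optimal stochastic control is then
obtained by minimising $\sum_t[C_t(x_t)+A_t(y_t)]$ along a path with no
shocks, and by doing so afresh whenever a shock occurs.  Extending the
work of Cruise et al~\cite{CFGZ} on arbitrage alone, they develop a
Lagrangian theory for this minimisation and an algorithm which is local
in time.  Both assume that the functions~$A_t$ are convex, a property
which the authors note is not automatic.  They propose to estimate
these functions by coupling, with longer couplings where more accuracy
is needed.

A similar idea has since been developed for model predictive control.
Gros and Zanon~\cite{GZ} show, under a finiteness condition, that a
deterministic model with a suitably modified stage cost reproduces the
optimal policy of a Markov decision process.  They also point out that
the exact modification may be intricate, and that a convex one is
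desirable.  Kordabad et al~\cite{KZG} show that such modifications can
stand in for discounting, Seel et al~\cite{SKGG} learn convex
modifications from data, and Anand et al~\cite{AKZG} give conditions
for optimality in terms of the prediction model.

The lower bounds for storage control of which we are aware concern
other obstacles.  Halman et al~\cite{HNO} prove \#P-hardness for a
related stochastic model, while recent limits for online control and
trading~\cite{AN,AKK} measure the cost of not knowing the future.  We
know of no earlier determination of what is lost, relative to the best
causal control, by the best convex insurance functions.

The present paper studies this \emph{price of convexity}.  The designer
of the functions~$A_t$ knows all the costs and shock distributions, and
has unlimited computing power.  Our lower bounds therefore apply to
every method of estimation whose output is convex.  The shocks are
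independent, the probability of one in period~$t$ is $p_t$, the
horizon is $T$, and we write $N=\sum_{t=2}^{T-1}p_t$.  There are three
main results.
\begin{compactenum}[(a)]
\item Measure costs in excess of those of a store with linear prices
  and no rate constraints.  The worst-case ratio of the best convex
  insurance to the optimum is then exactly
  $\prod_{t=2}^{T-1}(1-p_t)^{-1}$, which is at least $e^N$
  (Theorem~\ref{thm:price}).  In the extremal examples the benchmark
  cost is zero, so that the ratio is one of total costs.
\item Suppose that the store earns nothing by selling and that all
  shocks are outages.  Then convex insurance can be as reliable as the
  optimal control at $1+N$ times its cost, and a factor of order~$N$
  may be needed for this.  If reliability may be sacrificed, a factor
  of order $\sqrt N$ may still be needed.  Both lower bounds also hold
  for symmetric shocks (Theorems~\ref{thm:outup}
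  and~\ref{thm:outlow}).
\item Suppose that the market impact is quadratic and fixed, that there
  are no rate constraints, and that $p_t\le p$.  As $p\to0$, the
  worst-case long-run loss per period is of order~$p^2$.  The lower
  bound holds with constant prices and identically distributed shocks
  (Theorem~\ref{thm:long}).
\end{compactenum}
None of this contradicts the theorems of~\cite{CZ}.  It shows how far
their method can be improved by better convex estimates of the
functions~$A_t$.

The lower bounds have a common source.  Consider two copies of the
store at different levels.  Under convex insurance, the gap between the
marginal prices at which they trade cannot grow while no shock occurs.
Under the optimal control it can, because a shock may remove the
difference in level and it may pay to wait for one.  Discounting the
deterministic problem restores this freedom, and
Theorem~\ref{thm:price} shows exactly how much discounting is needed.

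Section~\ref{sec:problem} sets out the model, and
Section~\ref{sec:char} proves the property of marginal prices just
described.  Sections~\ref{sec:price}, \ref{sec:outage}
and~\ref{sec:long} establish (a), (b) and (c) respectively.
Section~\ref{sec:examples} evaluates the loss in some explicit
examples.

\section{Problem formulation}
\label{sec:problem}

We use the model of~\cite{CZ}, with a constant capacity~$E$ and with
the cost of a shock proportional to the energy unserved.  The initial
level~$s_0$ is given.  In period $t=1,\dots,T$ the store starts at the
level~$s_{t-1}$ and chooses a trade $x_t\in X_t$, where $X_t$ is a
closed interval containing~$0$.  The \emph{planned level}
$y_t=s_{t-1}+x_t$ must lie in $[0,E]$.  We say that there are \emph{no
  rate constraints} if every $X_t$ contains $[-E,E]$.  The trade costs
$C_t(x_t)$, where $C_t\colon\R\to\R$ is convex and $C_t(0)=0$.

The store is then asked for a random amount of energy~$\xi_t$.  It pays
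a \emph{penalty} $b(\xi_t-y_t)^+$, where $b>0$ is the value of lost
load, and its level becomes
\[
  s_t=\phi(y_t-\xi_t),\qquad\text{where }\phi(z)=\min(z^+,E).
\]
The variables $\xi_t$ are independent and integrable.  A \emph{shock}
occurs if $\xi_t\ne0$, and we write $p_t=\Pb(\xi_t\neq0)<1$.  The shock
is an \emph{outage} if $\xi_t>0$ and a \emph{surplus} if $\xi_t<0$.  We
assume throughout that there are prices $c_t$ such that
\begin{equation}
  \label{eq:price}
  0\le c_t\le b,\qquad C_t(x)\ge c_tx\quad\text{for all }x.
\end{equation}
Thus some price between the best selling and buying prices is
nonnegative and does not exceed the value of lost load.

For a function $f$ on $[0,E]$ define
\begin{align*}
  M_tf(s)&=\min\{C_t(y-s)+f(y):\ y\in[0,E],\ y-s\in X_t\},\\
  S_tf(y)&=\Ex\bigl[b(\xi_t-y)^++f(\phi(y-\xi_t))\bigr].
\end{align*}
The least expected total cost is $J^*=V_0(s_0)$, where
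\[
  V_T=0,\qquad W_t=S_tV_t,\qquad V_{t-1}=M_tW_t .
\]
Let $B_t$ be the contribution to $W_t$ of the event $\{\xi_t\ne0\}$.
The exact insurance cost of~\cite{CZ} is $A^*_t=W_t-V_t$, and so
\begin{equation}
  \label{eq:split}
  W_t=B_t+(1-p_t)V_t,\qquad A^*_t=B_t-p_tV_t .
\end{equation}
Let $\mathcal K$ be the class of convex functions on $[0,E]$ all of
whose chords have slopes in $[-b,0]$.  The following routine result
shows that the stochastic problem is convex.

\begin{proposition}
  \label{prop:convex}
  The operators $S_t$ and $M_t$ preserve $\mathcal K$.  In particular
  $V_t,W_t\in\mathcal K$.  Further, $B_t$ is convex, and if $\xi_t\ge0$
  then $A_t^*$ is nonincreasing.
\end{proposition}

\begin{proof}
  For $f\in\mathcal K$, the extension $\hat f(z)=b(-z)^++f(\phi(z))$ is
  convex on $\R$ with slopes in $[-b,0]$.  Hence
  $S_tf(y)=\Ex\hat f(y-\xi_t)$ belongs to $\mathcal K$.

  The function $M_tf$ is convex, being a partial minimum of a jointly
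  convex function.  Suppose that the trade $x$ is optimal from~$s$, and
  let $s<s+h\le E$.  From $s+h$, use the trade $(x-h)^+$ if $x\ge0$,
  and the trade~$x$ otherwise.  This is feasible, costs no more
  by~\eqref{eq:price}, and gives a planned level which is no lower.
  Hence $M_tf$ is nonincreasing.  The mirror image of this argument,
  applied to $C_t(x)-bx$ and $f(y)+by$, shows that $M_tf(s)+bs$ is
  nondecreasing.

  The last two assertions follow from the convexity of $\hat V_t$,
  since $B_t(y)=\Ex[\hat V_t(y-\xi_t);\,\xi_t\ne0]$ and
  $A^*_t(y)=\Ex[\hat V_t(y-\xi_t)-\hat V_t(y)]$.
\end{proof}

By~\eqref{eq:split}, $A^*_t$ is a difference of convex functions.  If
every shock is large enough to empty or fill the store, then $B_t$ is
affine and $A^*_t$ is \emph{concave}.

We now define the controls to be studied.  Let $A_1,\dots,A_T$ be lower
semicontinuous convex functions on $[0,E]$, let $\beta_t\in(0,1]$, and
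put
\begin{equation}
  \label{eq:surrogate}
  U_T=0,\qquad G_t=A_t+\beta_tU_t,\qquad U_{t-1}=M_tG_t .
\end{equation}
A \emph{convex insurance control with discount factors $\beta_t$}
chooses, in each period, a planned level which attains the minimum in
$M_tG_t(s_{t-1})$.  Ties may be broken by any rule depending on the
past shocks.  The functions $A_t$ may take the value $+\infty$, provided
that the minima which the control meets are finite; barriers and hard
reserve requirements are thus included.  We write $J$ for the true
expected total cost of the control.

When no discount factors are mentioned they are all equal to~$1$.  The
control is then that of~\cite{CZ}: it follows a minimiser of
$\sum_t[C_t(x_t)+A_t(y_t)]$ and re-solves after each shock.

\begin{remark}
  The functions $A_t$ may depend on all the data of the problem,
  including~$s_0$.  As in~\cite{CZ}, they are functions of the planned
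  level, they are added to the true trading costs, and the same
  functions are used at every re-solution.  If they could be chosen
  anew after each shock, then hard constraints would reproduce any
  control at all.
\end{remark}

\begin{remark}
  \label{rmk:discount}
  By~\eqref{eq:split}, the choice $A_t=B_t$, $\beta_t=1-p_t$ gives
  $U_t=V_t$, and so an optimal control.  It amounts to weighting the
  terms $C_t+B_t$ by the probability of reaching period~$t$ without a
  shock, and the resulting problem is again of the convex form treated
  in~\cite{CZ}.  Discounting up to the next jump is a standard device
  for piecewise deterministic processes~\cite{Davis}.  The functions
  $B_t$ must still be found.  Likewise, the upper bounds in our
  theorems use functions built from the~$V_t$: they say what convex
  insurance can achieve, and not how to compute it.
\end{remark}

\section{Characterisation of convex insurance controls}
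\label{sec:char}

An \emph{undisturbed trajectory}, starting in period~$t$ from the
level~$s$, is a sequence of planned levels $y_t,\dots,y_T$ obtained by
taking successive minimisers in~\eqref{eq:surrogate} when no shocks
intervene.  If its trades are $x_u$, then its \emph{marginal prices}
are $m_u=C'_u(x_u)$.  The next result is the only property of convex
insurance which our lower bounds use.

\begin{proposition}
  \label{prop:gap}
  Suppose that there are no rate constraints and that the
  functions~$C_u$ are differentiable.  For a convex insurance control
  with discount factors $\beta_u$, consider undisturbed trajectories
  $(y_u)$ and $(y'_u)$ starting in period~$t$ from the levels $s$
  and~$s'$.  Let $g_u=m_u-m'_u$ be the gap between their marginal
  prices.
  \begin{compactenum}[(i)]
  \item If $s<s'$, then $g_t\ge0$.
  \item If $t<T$ and $y_t<y'_t$, then $g_t\ge\beta_tg_{t+1}$.
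  \item If the functions $C_u$ are strictly convex and $s\le s'$, then
    $0\le y'_t-y_t\le s'-s$, and $g_u\ge\beta_ug_{u+1}$ for
    $t\le u<T$.
  \end{compactenum}
\end{proposition}

\begin{proof}
  Suppose that $y_t<y_t'$, and move these two levels towards each other
  by a small amount $h>0$.  By convexity, this does not increase
  $G_t(y_t)+G_t(y'_t)$.  Since both levels were minimisers, the sum of
  the two trading costs in period~$t$ cannot decrease.  Letting
  $h\to0$ gives
  \begin{equation}
    \label{eq:exchange}
    y_t<y'_t\quad\Longrightarrow\quad g_t\ge0 .
  \end{equation}
  If instead $y_t\ge y'_t$ and $s<s'$, then $x_t>x'_t$ and again
  $g_t\ge0$.  This proves~(i).

  For (ii), make the same change and leave all later levels fixed.
  Each trajectory solves its discounted deterministic problem, and
  $A_t(y_t)+A_t(y'_t)$ does not increase.  The remaining terms of the
  two objectives change in total by $h(g_t-\beta_tg_{t+1})+o(h)$, which
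  must therefore be nonnegative.

  For (iii), minimisers are now unique, so we may suppose that $s<s'$.
  By (i), $x_t\ge x'_t$, that is, $y'_t-y_t\le s'-s$.  If $y_t>y'_t$,
  then $x_t>x'_t$ and so $g_t>0$.  This contradicts \eqref{eq:exchange}
  with the trajectories interchanged.  Thus the order of the levels is
  preserved in every period.  The final inequality follows from (ii)
  when $y_u<y'_u$, and from $g_{u+1}=0\le g_u$ when $y_u=y'_u$.
\end{proof}

The first assertion of (iii) is essentially Proposition~2 of~\cite{CZ}.
The restriction which matters here is~(ii).  Without discounting it
says that $g_{t+1}\le g_t$.  The optimal control, by
Remark~\ref{rmk:discount}, obeys the weaker inequality
$g_{t+1}\le g_t/(1-p_t)$.

\section{Determination of the price of convexity}
\label{sec:price}

Since arbitrage makes some costs negative, a ratio of costs needs an
origin.  Define the \emph{frictionless store} to have the same capacity
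and shocks, the linear trading costs $c_tx$ of~\eqref{eq:price}, and no
rate constraints.  Let $\Jl$ be its optimal cost.  Then $J^*-\Jl\ge0$
is the cost of inefficiency, market impact and rate constraints.

\begin{theorem}
  \label{thm:price}
  Let $T\ge3$, let $p_t\in(0,1)$ and $\beta_t\in[1-p_t,1]$ for
  each~$t$, and define
  \[
    R=\prod_{t=2}^{T-1}\frac{\beta_t}{1-p_t}.
  \]
  \begin{compactenum}[(i)]
  \item Every problem with these shock probabilities has a convex
    insurance control, with discount factors~$\beta_t$, such that
    $J-\Jl\le R\,(J^*-\Jl)$.
  \item For every $R'<R$ there is a problem with these shock
    probabilities, with no rate constraints and with $\Jl=0<J^*$, in
    which every such control has $J\ge R'J^*$.
  \end{compactenum}
\end{theorem}

\begin{proof}
  (i) We first make all the costs nonnegative, and then use a relaxed
  Bellman inequality in the manner of Lincoln and Rantzer~\cite{LR}.
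  The value functions of the frictionless store are given by $L_T=0$
  and
  \[
    L_{t-1}(s)=\min_{y\in[0,E]}\,[c_t(y-s)+S_tL_t(y)].
  \]
  Thus $L_{t-1}$ is affine with slope $-c_t$.  Define the nonnegative
  functions
  \[
    F_t(x)=C_t(x)-c_tx,\qquad H_t=S_tL_t-L_{t-1},\qquad
    \tilde V_t=V_t-L_t .
  \]
  By telescoping, every control satisfies
  \begin{equation}
    \label{eq:excess}
    J-\Jl=\Ex\sum_{t=1}^T\,[F_t(x_t)+H_t(y_t)].
  \end{equation}
  Let $\tilde M_t$ be the operator $M_t$ with $F_t$ in place of $C_t$,
  and let $Q_tf(y)=\Ex[f(\phi(y-\xi_t));\,\xi_t\ne0]$.  Then
  \[
    \tilde V_{t-1}=\tilde M_t\bigl(\tilde B_t+(1-p_t)\tilde V_t\bigr),
    \qquad\text{where }\tilde B_t=H_t+Q_t\tilde V_t\ge0 .
  \]
  The function $\tilde B_t$ equals $B_t+(1-p_t)L_t-L_{t-1}$, and so is
  convex.

  Put $\kappa_t=\prod_{u=t+1}^{T-1}\beta_u/(1-p_u)\ge1$, an empty
  product being~$1$.  For $t\ge2$ choose the convex functions
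  \[
    A_t=\kappa_t\tilde B_t+L_{t-1}-\beta_tL_t,
  \]
  and always take the largest minimiser.  With $\tilde U_t=U_t-L_t$, the
  recursion~\eqref{eq:surrogate} becomes
  $\tilde U_{t-1}=\tilde M_t(\kappa_t\tilde B_t+\beta_t\tilde U_t)$,
  with the same minimisers.  Let $\tilde J_t(s)$ be the expected sum of
  the terms of~\eqref{eq:excess} after period~$t$, under this control
  and given that $s_t=s$.  We claim that
  \begin{equation}
    \label{eq:sandwich}
    0\le\tilde J_t\le\tilde U_t\le\kappa_t\tilde V_t,
    \qquad 1\le t\le T-1 .
  \end{equation}
  For $t=T-1$ the three functions are equal.  Suppose that
  \eqref{eq:sandwich} holds for some $t\ge2$.  Since
  $\kappa_{t-1}\ge\kappa_t$ and $\kappa_t\beta_t=\kappa_{t-1}(1-p_t)$,
  \[
    \kappa_t\tilde B_t+\beta_t\tilde U_t
    \le\kappa_{t-1}\bigl(\tilde B_t+(1-p_t)\tilde V_t\bigr).
  \]
  As also $F_t\le\kappa_{t-1}F_t$, we obtain
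  $\tilde U_{t-1}\le\kappa_{t-1}\tilde V_{t-1}$.  Further, if the
  control plans the level $y$ from the level~$s$, then
  \begin{align*}
    \tilde J_{t-1}(s)
    &=F_t(y-s)+H_t(y)+Q_t\tilde J_t(y)+(1-p_t)\tilde J_t(y)\\
    &\le F_t(y-s)+\kappa_t\tilde B_t(y)+\beta_t\tilde U_t(y)
      =\tilde U_{t-1}(s).
  \end{align*}
  This proves~\eqref{eq:sandwich}.  Finally, let $A_1$ be zero at an
  optimal first planned level and infinite elsewhere.  The first
  decision is then optimal, and $\tilde J_1\le R\tilde V_1$ gives the
  result.

  (ii) The example is a store which must keep one unit of energy for
  the last period.  A rare early outage may take this unit away, and a
  later surplus may replace it for nothing.  Take $E=2$ and $s_0=1$,
  and let the nonzero shocks be as follows:
  \begin{compactitem}
  \item $\xi_1=1$ with probability $\rho$, and $\xi_1=-2$ with
    probability $p_1-\rho$;
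  \item $\xi_t=-2$ with probability $p_t$, for $2\le t\le T-1$;
  \item $\xi_T=1$ with probability $p_T$.
  \end{compactitem}
  For $2\le t\le T$ write
  \[
    \pi_t=\prod_{u=2}^{t-1}(1-p_u),\qquad
    \gamma_t=\prod_{u=2}^{t-1}\beta_u,
  \]
  so that $R=\gamma_T/\pi_T$.  Fix $\eps\in(0,1/3)$.  Put
  $b=1/(\eps\pi_Tp_T)$, and choose $r\in(1,2]$ so close to~$1$ that
  $2T(1+\eps)^{-1/(r-1)}\le\eps$.  The trading costs are
  \[
    C_t(x)=w_t\,(x^+)^r,\qquad w_1=w_2=1,\qquad
    w_t=(1+\eps)/\gamma_t\quad(t\ge3).
  \]
  Here $c_t=0$ and $\Jl=0$.  Also $J^*>0$, since a control which never
  buys pays a penalty with positive probability.  Waiting until
  period~$T$, and then buying one unit if the store is empty, shows
  that
  \begin{equation}
    \label{eq:optupper}
    J^*\le\rho\,\pi_Tw_T=\rho(1+\eps)/R .
  \end{equation}

  We show that, for small $\rho$, every convex insurance control with
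  discount factors $\beta_t$ has $J\ge\rho(1-3\eps)^2$.  We may suppose
  that $J\le\rho$.  Below, $o(1)$ refers to $\rho\to0$ and is uniform
  over such controls.

  Let $(y'_t)$ be the planned levels when there are no shocks before
  period~$T$.  This event has the fixed probability $(1-p_1)\pi_T$.
  Hence the purchases made on it, and the shortfall $(1-y'_T)^+$, are
  all $o(1)$.  It follows that
  \begin{equation}
    \label{eq:pin}
    y'_t=1+o(1),\qquad 0\le m'_t=o(1),\qquad 1\le t\le T .
  \end{equation}
  Let $(y_t)_{t\ge2}$ be the undisturbed trajectory followed after the
  outage $\xi_1=1$.  By~\eqref{eq:pin} it starts from a level which is
  $o(1)$.  Since $\rho\pi_Tp_Tb\,(1-y_T)^+\le J\le\rho$, there is a
  first period $\tau\ge2$ with $y_\tau\ge1-\eps$.  For small $\rho$ we
  have $y_t<y'_t$ for $2\le t<\tau$.  Proposition~\ref{prop:gap}(ii)
  and~\eqref{eq:pin} now give, for $3\le t\le\tau$,
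  \[
    r\,2^{r-1}\ \ge\ m_2\ \ge\ g_2\ \ge\ \gamma_tg_t
    \ =\ (1+\eps)\,r\,(x_t^+)^{r-1}-o(1).
  \]
  Thus $x_t^+\le2(1+\eps)^{-1/(r-1)}+o(1)$, and the purchases in periods
  $3,\dots,\tau$ total at most $\eps+o(1)$.  Therefore $x_2\ge1-3\eps$
  for small~$\rho$: the control replaces almost the whole unit at once.
  It does so with probability~$\rho$, and so
  $J\ge\rho(1-3\eps)^r\ge\rho(1-3\eps)^2$.  By~\eqref{eq:optupper},
  $J/J^*\ge R(1-3\eps)^2/(1+\eps)$, which exceeds $R'$ when $\eps$ is
  small.
\end{proof}

Without discounting, $1/R$ is the probability of no shock in periods
$2,\dots,T-1$.  Convex insurance can therefore be nearly optimal when a
shock is unlikely over the whole horizon.  A small probability of a
shock in each single period gives no such guarantee for the ratio.
Further, within the stated range of discount factors, $R=1$ only if
$\beta_t=1-p_t$ for all $2\le t\le T-1$.

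\section{Stores used only for buffering}
\label{sec:outage}

The example just given relies on shocks which help the store.  We now
ask what happens if all shocks are outages, or if they are symmetric as
forecast errors may be.  Call the store a \emph{reserve store} if
$C_t(x)=0$ for all $x\le0$ and all~$t$, so that it earns nothing by
selling.  The functions $C_t$ are then nonnegative and nondecreasing,
and we may compare total costs directly.  Recall that
$N=\sum_{t=2}^{T-1}p_t$.

\begin{theorem}
  \label{thm:outup}
  For a reserve store with $T\ge2$ and $\xi_t\ge0$ for all~$t$, there
  is a convex insurance control with $J\le(1+N)J^*$.  For every
  realisation of the shocks, it leaves no more energy unserved than
  does the optimal control which always takes the largest minimiser.
\end{theorem}

\begin{proof}
  Write $f_0\preceq f_1$ if $f_1-f_0$ is nonincreasing.  We need the
  following instance of a theorem of Topkis~\cite{Topkis}.  Let
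  $f_0\preceq f_1$ be continuous on a compact interval, let $h$ be
  continuous and convex on another, and put
  $k_i(s)=\min_y[f_i(y)+h(s-y)]$.  Then $k_0\preceq k_1$.

  To see this, let $s<s'$, let $y$ attain $k_1(s)$ and let $y'$ attain
  $k_0(s')$.  We require $k_1(s')+k_0(s)\le k_1(s)+k_0(s')$.  If
  $y\le y'$, try $y'$ in $k_1(s')$ and $y$ in $k_0(s)$, and use
  $f_0\preceq f_1$.  If $y>y'$, try $y$ in $k_1(s')$ and $y'$ in
  $k_0(s)$.  The points $s'-y$ and $s-y'$ lie between $s-y$ and $s'-y'$
  and have the same sum, so the convexity of $h$ gives the inequality.

  We may suppose that $X_t\subseteq[-E,E]$.  Apply the above first with
  $h(z)=C_t(-z)$.  Then apply it with $f_0(z)=C_t(-z)$,
  $f_1=\kappa f_0$ and $h=\kappa W_t$, where $\kappa\ge1$.  This gives
  \begin{equation}
    \label{eq:order}
    f_0\preceq f_1\ \Longrightarrow\ M_tf_0\preceq M_tf_1,
    \qquad\text{and}\qquad M_t(\kappa W_t)\preceq\kappa M_tW_t .
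  \end{equation}

  Take $A_t=B_t$ for $t\ge2$, and let $A_1$ force the optimal first
  decision as before.  Put $\kappa_t=1+\sum_{u=t+1}^{T-1}p_u$.  We claim
  that
  \begin{equation}
    \label{eq:marg}
    W_t\preceq G_t\preceq\kappa_{t-1}W_t,\qquad 2\le t\le T .
  \end{equation}
  For $t=T$ the three functions are equal.  If \eqref{eq:marg} holds
  for $t+1$, then $V_t\preceq U_t\preceq\kappa_tV_t$
  by~\eqref{eq:order}.  From~\eqref{eq:split},
  \begin{align*}
    G_t-W_t&=(U_t-V_t)+p_tV_t,\\
    \kappa_{t-1}W_t-G_t&=(\kappa_{t-1}-1)A_t^*+(\kappa_tV_t-U_t).
  \end{align*}
  Both are nonincreasing, by Proposition~\ref{prop:convex}.  This
  proves~\eqref{eq:marg}.

  Let $y=y_t(s)$ and $y^*=y^*_t(s)$ be the largest minimisers in
  $M_tG_t(s)$ and $M_tW_t(s)$ respectively.  The first relation
  in~\eqref{eq:marg} gives $y\ge y^*$.  The second then gives
  \[
    C_t(y-s)-C_t(y^*-s)\le G_t(y^*)-G_t(y)
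    \le\kappa_{t-1}\,[W_t(y^*)-W_t(y)].
  \]
  Hence $C_t(y-s)+\kappa_{t-1}W_t(y)\le\kappa_{t-1}V_{t-1}(s)$.  All
  costs are nonnegative, and so backward induction shows that the
  expected cost of the control after period $t\ge1$ is at most
  $\kappa_tV_t(s_t)$.  Thus $J\le\kappa_1J^*=(1+N)J^*$.

  Finally, $y_t^*(s)$ is nondecreasing in~$s$, by the convexity of
  $C_t$ and the same exchange of minimisers as above.  Since
  $y_t(s)\ge y_t^*(s)$, induction on $t$ shows that, under the same
  shocks, our control never plans a lower level than the optimal one.
\end{proof}

The bound grows with $N$ because insurance against the same future risk
is added in period after period.  The next result shows that a control
can avoid this accumulation only by neglecting the risk.

\begin{theorem}
  \label{thm:outlow}
  Let $T\ge4$, $p\in(0,1)$ and $K>0$.  There is a reserve store with no
  rate constraints, with $\xi_t\ge0$ for all~$t$ and with
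  $\Pb(\xi_t>0)=p$ for $2\le t\le T-1$, for which every convex insurance
  control has either
  \[
    \text{expected penalty}>KJ^*
    \qquad\text{or}\qquad
    \text{expected trading cost}>\frac{(T-3)\,p}{640K}\,J^* .
  \]
  If $p<1/2$, the same holds with the condition $\xi_t\ge0$ replaced by
  the condition that every $\xi_t$ is symmetric about zero.
\end{theorem}

\begin{proof}
  \emph{The problem.}  Put $n=T-3$, $w=p/(32K)$ and $\lambda=nw/5$, and
  fix any $b>2$.  We choose $\delta\in(0,1/2]$ sufficiently small in
  terms of these quantities, and then let $\rho\to0$.  Write
  \[
    \eps_t=\delta^t,\qquad a_t=2+2\sum_{u=t}^{T-1}\eps_u,
    \qquad 2\le t\le T .
  \]
  Take $E=3$, $s_0=a_2$ and
  \[
    C_1(x)=C_2(x)=\lambda(x^+)^2,\qquad
    C_t(x)=w\,(x^+)^2/\eps_t\quad(t\ge3).
  \]
  There are two kinds of outage.  The \emph{rare} outage of period~$1$
  has size $a_2$ and probability $nw\rho$.  For $3\le t\le T-1$, the
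  rare outage of period $t-1$ has size $2\eps_{t-1}+\eps_t$ and
  probability $\rho/(p^{t-3}\eps_t)$.  For $2\le t\le T-1$, the
  \emph{ordinary} outage of period~$t$ has size $2\eps_t$, and its
  probability is such that $\Pb(\xi_t>0)=p$.  The ordinary outage of
  period~$T$ has size $2$ and probability~$1/b$.  Thus $a_t$ is just
  enough to cover all the ordinary outages from period~$t$ onwards.

  \emph{The optimal cost.}  Consider the following control.  After an
  outage in period~$1$ it never trades.  Its conditional expected cost
  is then at most $2+3b\sum_t\eps_t\le3$.  Otherwise it buys just enough
  to ensure that $y_t\ge a_t$ for $t\ge2$, and pays no penalty.  A
  period~$u$ without an outage leaves a margin of at least
  $2\eps_u>\sum_{v>u}\eps_v$, after which nothing need be bought.  A
  purchase in period~$t$ therefore requires outages in all of the
  periods $2,\dots,t-2$ and a rare outage in period $t-1$.  This has
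  probability at most $\rho/\eps_t$, and the purchase costs at most
  $w\eps_t$.  Hence $J^*\le3nw\rho+nw\rho=4nw\rho$.

  Suppose that some convex insurance control violates the theorem.
  Then
  \begin{equation}
    \label{eq:budget}
    \text{expected penalty}\le np\rho/8,\qquad
    \text{expected trading cost}\le\lambda nw\rho .
  \end{equation}
  We show that this is impossible for small $\rho$.  The terms $o(1)$
  are uniform over controls satisfying~\eqref{eq:budget}.

  \emph{Ordinary scenarios.}  Each of the finitely many scenarios in
  which every shock is an ordinary outage has probability bounded away
  from zero.  In these scenarios all purchases, marginal prices and
  penalties are therefore $o(1)$.  Since all the remaining ordinary
  outages may occur, it follows that $y_t\ge a_t-o(1)$ for $t\ge2$ in
  each of them.  In the \emph{full} scenario, in which every ordinary
  outage occurs, both $s_{t-1}$ and $y_t$ equal $a_t+o(1)$.

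  \emph{The control must respond to many rare outages.}  For
  $3\le t\le T-1$, let $\Omega_t$ be the event that the full scenario
  is followed up to period $t-2$ and that the rare outage of period
  $t-1$ occurs.  These $n$ events are disjoint, and
  $\Pb(\Omega_t)=(1+o(1))\rho/\eps_t$.  On $\Omega_t$ we have
  $s_{t-1}=a_t-\eps_t+o(1)$.  Call $t$ \emph{missed} if
  $x_t\le\eps_t/2$ on $\Omega_t$.

  Suppose that $t$ is missed, and let $\Omega'_t$ be the part of
  $\Omega_t$ on which the ordinary outage of period~$t$ occurs.  Then
  $\Pb(\Omega'_t)=(1+o(1))p\rho/\eps_t$, and on this event
  \[
    s_t\le a_{t+1}-\eps_t/2+o(1)\le2-(1/2-4\delta)\eps_t+o(1).
  \]
  Let $Z=\sum_{u>t}x_u^+$ be the total of the later purchases.  By the
  Cauchy--Schwarz inequality,
  $Z^2\le(2\delta\eps_t/w)\sum_{u>t}C_u(x_u)$.  Hence,
  by~\eqref{eq:budget},
  \[
    \Ex[Z^2\mid\Omega'_t]\le(2+o(1))\,\delta\lambda n\,\eps_t^2/p .
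  \]
  For small $\delta$, and then small $\rho$, it follows that
  \begin{equation}
    \label{eq:short}
    \Ex[(2-y_T)^+\mid\Omega'_t]\ge\eps_t/3 .
  \end{equation}
  The left side is the conditional expected penalty in period~$T$.
  Each missed period thus contributes at least $p\rho/4$ to the
  expected penalty.  By~\eqref{eq:budget}, at least $n/2$ of the
  periods $3,\dots,T-1$ are not missed.

  Let $t$ be one of these, and consider the undisturbed trajectory
  $(y'_u)_{u\ge t}$ followed on $\Omega_t$.  Its first marginal price
  exceeds~$w$.  Its level $y'_t\ge a_{t+1}+3\eps_t/2-o(1)$ is above the
  level from which the full scenario starts period $t+1$.  By
  Proposition~\ref{prop:gap}(i), its next marginal price is $o(1)$.  So
  \begin{equation}
    \label{eq:drop}
    y'_t>2,\qquad m'_t-m'_{t+1}\ge w-o(1).
  \end{equation}

  \emph{These responses accumulate.}  Let $(y_t)_{t\ge2}$ be the
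  undisturbed trajectory followed after the outage of period~$1$.  It
  starts from a level which is $o(1)$.  That outage has probability
  $nw\rho$, so \eqref{eq:budget} gives $x_2\le1$ and $m_2\le2\lambda$.
  As long as $y_t\le3/2$, we may apply Proposition~\ref{prop:gap}(ii)
  to this trajectory and that with no shocks at all, to obtain
  \begin{equation}
    \label{eq:nodrop}
    m_t-m_{t+1}\ge-o(1).
  \end{equation}
  Then $m_{t+1}\le2\lambda+o(1)$, and so
  $x_{t+1}\le n\eps_{t+1}/5+o(1)$.  For small $\delta$, induction shows
  that $y_t\le3/2$ throughout, so that \eqref{eq:nodrop} holds for
  $2\le t\le T-1$.  When $t$ is not missed we may instead compare with
  the trajectory in~\eqref{eq:drop}, which gives
  $m_t-m_{t+1}\ge w-o(1)$.  Summing over $t$ and using $m_T\ge0$, we
  find that
  \[
    2nw/5=2\lambda\ge m_2\ge nw/2-o(1),
  \]
  a contradiction.

  \emph{Symmetric shocks.}  For each outage, add a surplus of the same
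  size and probability.  The bound on $J^*$ is unchanged.  The ordinary
  scenarios, which contain no surplus, still have probabilities bounded
  away from zero, since $p<1/2$ and $b>2$.  The probabilities of
  $\Omega_t$ and $\Omega'_t$ are unchanged to first order.  Surpluses
  in the periods $t+1,\dots,T-1$ raise $y_T$ by at most
  $6\delta\eps_t$, so that \eqref{eq:short} still holds for small
  $\delta$.  The rest of the proof is unaltered.
\end{proof}

A control whose expected unserved energy is no greater than that of an
optimal control has expected penalty at most $J^*$.  The case $K=1$
therefore shows that the order~$N$ in Theorem~\ref{thm:outup} cannot be
improved.  If no reliability is demanded, we may take
$K=\sqrt{(T-3)p/640}$ to obtain $J>KJ^*$.  The worst-case ratio for
reserve stores facing outages then lies between a constant multiple of
$\sqrt N$ and $1+N$, and we have not closed this gap.  The symmetric
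case shows that the ratio is unbounded even when the deterministic
problem uses an unbiased forecast of every shock.

\section{Long-run control with market impact}
\label{sec:long}

We now return to stores which may both buy and sell at positive prices,
and consider the absolute loss per period over a long horizon.

\begin{theorem}
  \label{thm:long}
  Suppose that there are no rate constraints.
  \begin{compactenum}[(i)]
  \item If, for all $t$, the function $C_t$ is twice differentiable
    with $0<q_-\le C_t''\le q_+$, and $p_t\le p$, then some convex
    insurance control satisfies
    \[
      J-J^*\le\frac{q_+^2}{2q_-}\,p^2E^2\,T .
    \]
  \item Let $0<p\le1/2$ and $0<q\le b/(2pE)$.  Let $s_0=0$, and let
    each $\xi_t$ equal $E$ with probability~$p$ and $0$ otherwise.
    There is a price $c\in[0,b]$ such that, when $C_t(x)=cx+qx^2/2$ for
    all~$t$, every convex insurance control satisfies, for every~$T$,
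    \[
      J-J^*\ge10^{-6}\,q\,p^2E^2\,(T-4/p)-bE .
    \]
  \end{compactenum}
\end{theorem}

\begin{proof}
  (i) Let $y^*_t(s)$ be the optimal planned level.  By
  Remark~\ref{rmk:discount} and Proposition~\ref{prop:gap}(iii), both
  $y^*_t(s)$ and $s-y^*_t(s)$ are nondecreasing, and so continuous.  The
  convex function $V_{t-1}$ is touched from above at $s$ by the
  differentiable function $C_t(y_t^*(s)-\cdot)+W_t(y_t^*(s))$.  Hence it
  is continuously differentiable, with
  $V'_{t-1}(s)=-C_t'(y_t^*(s)-s)$.  The corresponding formula holds for
  $U_{t-1}$.

  Let $(\bar s_t)$ be the undisturbed optimal trajectory from
  $\bar s_0=s_0$.  The two monotonicity properties give
  \begin{equation}
    \label{eq:telescope}
    |V'_{t-1}(s)-V'_{t-1}(\bar s_{t-1})|
    \le q_+\bigl(|s-\bar s_{t-1}|-|y^*_t(s)-\bar s_t|\bigr).
  \end{equation}
  We linearise the concave part of $A_t^*$ along this trajectory,
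  taking $A_t(y)=B_t(y)-p_tV'_t(\bar s_t)\,y$.  Then $D_t=G_t-W_t$ is
  differentiable, with
  \begin{equation}
    \label{eq:D}
    D'_t(y)=U'_t(y)-V_t'(y)+p_t\,[V'_t(y)-V'_t(\bar s_t)].
  \end{equation}

  Fix $s$.  Let $y$ and $y^*$ be the levels planned by our control and
  by the optimal one, and let $m$ and $m^*$ be the corresponding
  marginal prices.  If $y>y^*$, then the first-order conditions and the
  convexity of $G_t$ give
  \[
    m^*\le m\le-G'_t(y-)\le-G'_t(y^*+)
    =-W_t'(y^*+)-D_t'(y^*)\le m^*-D_t'(y^*).
  \]
  The case $y<y^*$ is symmetric.  Hence
  \begin{equation}
    \label{eq:contract}
    |U'_{t-1}(s)-V'_{t-1}(s)|=|m-m^*|\le|D'_t(y^*_t(s))| .
  \end{equation}
  Since $D_T=0$, backward induction using
  \eqref{eq:telescope}--\eqref{eq:contract} shows that
  \[
    |D'_t(y)|\le p\,q_+|y-\bar s_t|\le p\,q_+E
    \qquad\text{for all $t$ and $y$}.
  \]
  The level $y$ minimises $C_t(\cdot-s)+W_t+D_t$, which is strongly
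  convex with modulus~$q_-$.  Therefore
  \[
    C_t(y-s)+W_t(y)-V_{t-1}(s)
    \le D_t(y^*)-D_t(y)-\frac{q_-}{2}(y-y^*)^2
    \le\frac{(p\,q_+E)^2}{2q_-}.
  \]
  The expected sum of the left side over the $T$ periods is $J-J^*$.

  (ii) Put $\alpha=1-p$, $\ell=\lfloor1/p\rfloor$ and
  $\theta=\alpha^\ell$.  Then $2/3\le p\ell\le1$ and
  $1/4\le\theta\le1/2$.  Define
  \[
    x^*_k=z\,(1-\alpha^{3\ell-k})^+,\qquad k\ge0,
  \]
  where $z$ is chosen so that $\sum_kx^*_k=E$.  Since
  $\ell\le\sum_{j=1}^{3\ell}(1-\alpha^j)\le3\ell$, we have
  $pE/3\le z\le2pE$.  Take $c=b-qz$, which lies in $[0,b]$.

  Credit the store with $cs_T$ at the end of the horizon.  This changes
  $J-J^*$ by at most $bE$.  Since $\Ex(y_t-s_t)=p\,\Ex y_t$, the cost of
  any control becomes a constant plus
  $q\,\Ex\sum_t(x_t^2/2-pzy_t)$.

  Every shock empties the store.  For $0\le i<T$, let
  $x^i=(x^i_0,x^i_1,\dots)$ be the trades along the undisturbed
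  trajectory which starts empty in period $i+1$.  Conditioning on the
  time of the latest shock, we may write the cost as a constant plus
  $\Phi_0(x^0)+p\sum_{i\ge1}\Phi_i(x^i)$, where
  \[
    \Phi_i(x)=q\sum_{k=0}^{T-i-1}\alpha^k\,(x_k^2/2-pzy_k),
    \qquad y_k=x_0+\dots+x_k .
  \]
  A general control is free to minimise each $\Phi_i$ separately.
  Suppose that $T-i\ge3\ell$, and regard $\Phi_i$ as a function of the
  levels.  Its derivative with respect to $y_k$ at $x^*$ is
  $q\alpha^k(x^*_k-\alpha x^*_{k+1}-pz)$.  This is zero for $k<3\ell$.
  It is negative for $k\ge3\ell$, when the store is full.  Hence $x^*$
  is the minimiser, and with $e^i_k=x^i_k-x^*_k$ we have
  \begin{equation}
    \label{eq:strong}
    \Phi_i(x^i)-\Phi_i(x^*)\ge\frac q2\sum_{k<3\ell}\alpha^k(e^i_k)^2
    \ge\frac q{128}\sum_{k<3\ell}(e_k^i)^2 .
  \end{equation}

  Now let $1\le i\le T-4\ell$, $j=i+\ell$ and $0\le k<\ell$.
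  Trajectory~$j$ starts no higher than trajectory~$i$ then stands.
  Comparing their marginal prices in the periods $j+1+k$ and
  $j+1+k+\ell$, we obtain from Proposition~\ref{prop:gap}(iii)
  \[
    x^j_k-x^i_{k+\ell}\ \ge\ x^j_{k+\ell}-x^i_{k+2\ell}.
  \]
  The optimal trades violate this inequality, since
  \[
    x^*_k-2x^*_{k+\ell}+x^*_{k+2\ell}
    =-z\alpha^{\ell-k}(1-\theta)^2\le-z\theta(1-\theta)^2\le-z/8 .
  \]
  Thus $e^j_k-e^i_{k+\ell}-e^j_{k+\ell}+e^i_{k+2\ell}\ge z/8$, and the
  squares of these four errors sum to at least $z^2/256$.  Each error
  occurs for at most two pairs $(i,k)$.  By~\eqref{eq:strong},
  \[
    J-J^*+bE\ \ge\ p\cdot\frac q{128}\cdot
    \frac{(T-4\ell)^+\,\ell z^2}{512}.
  \]
  The result follows from $p\ell\ge2/3$, $z\ge pE/3$ and
  $\ell\le1/p$.
\end{proof}

We have made no attempt to improve the constant in (ii), whose purpose
is to show that the order $qp^2E^2$ in (i) is correct.  Although that
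example is time-homogeneous, the bound holds for insurance functions
which vary arbitrarily in time.

\begin{remark}
  Over all problems with $p_t\le p\le1/2$ and given $b$ and $E$, the
  worst-case long-run loss per period is of order $pbE$.  The lower
  bound is the case $q=b/(2pE)$ of (ii).  The upper bound needs no
  insurance, and follows from the usual argument for
  certainty-equivalent control.  If $A_t=0$ for all~$t$, then
  $U_t\in\mathcal K$, and so the values of $S_tU_t-U_t$ lie in an
  interval of length at most $p_tbE$.  The cost of any control is
  \[
    U_0(s_0)+\Ex\sum_t\bigl[C_t(x_t)+U_t(y_t)-U_{t-1}(s_{t-1})\bigr]
    +\Ex\sum_t(S_tU_t-U_t)(y_t).
  \]
  The first sum is nonnegative, and vanishes for the uninsured control.
  That control therefore has $J-J^*\le pbET$.  Thus, in the worst case
  over this class, the best convex insurance improves on no insurance
  by only a constant factor.
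\end{remark}

\section{Examples}
\label{sec:examples}

The extremal trading costs in Theorem~\ref{thm:price} are nearly linear
for purchases.  An exponential loss also occurs with a fixed quadratic
cost.  Keep the store and the shocks from the proof of
Theorem~\ref{thm:price}(ii), and take $C_t(x)=(x^+)^2$ in every period.
Let $n=T-1$ be the number of opportunities to buy after the early
outage.

\begin{proposition}
  \label{prop:quad}
  Define
  \[
    R_2=\frac1{n^2}\Bigl(\sum_{t=2}^T\pi_t\Bigr)
    \Bigl(\sum_{t=2}^T\pi_t^{-1}\Bigr).
  \]
  For every $R'<R_2$, the parameters $b$ and $\rho$ may be chosen so
  that every convex insurance control for this problem has
  $J\ge R'J^*$.
\end{proposition}

\begin{proof}
  After the outage, buying $\pi_t^{-1}/\sum_u\pi_u^{-1}$ in each
  period~$t$ until a surplus arrives shows that
  $J^*\le\rho/\sum_t\pi_t^{-1}$.  Choose $b$ in terms of $\eps$ as
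  before.  Since $\sum_t\pi_t\le n^2$, we may again suppose that
  $J\le\rho$.  The relations~\eqref{eq:pin} and the definition of
  $\tau$ are unchanged, and $g_2\ge\dots\ge g_\tau$.

  Put $z_t=g_t^+/2$ for $2\le t\le\tau$, and $z_t=0$ for $t>\tau$.  Then
  $z_t$ is nonincreasing, $0\le z_t\le x_t^+$ and
  $\sum_tz_t\ge1-\eps-o(1)$.  As $\pi_t$ is also nonincreasing,
  Chebyshev's sum inequality and the Cauchy--Schwarz inequality give
  \[
    J\ge\rho\sum_t\pi_tz_t^2
    \ge\frac{\rho}{n^2}\,(1-\eps-o(1))^2\sum_t\pi_t .
  \]
  It remains to take $\eps$, and then $\rho$, sufficiently small.
\end{proof}

Here the store should buy slowly at first, and more quickly as the hope
of a surplus fades.  Convex insurance can do essentially no better than
to buy at a constant rate.  If $p_t=p$ and $h=-\log(1-p)$, then
\[
  R_2=\left(\frac{\sinh(nh/2)}{n\sinh(h/2)}\right)^2 .
\]
The following table gives rounded values of this lower bound, and of
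the exact worst case $R=(1-p)^{-(n-1)}$, for a day of $n=48$ half-hour
periods.
\begin{center}
  \begin{tabular}{lccc}
    \hline
    probability $p$ of a shock in each period & $0.01$ & $0.1$ & $0.2$\\
    \hline
    fixed quadratic cost, $R_2$ & $1.02$ & $6.06$ & $389$\\
    worst convex costs, $R$ & $1.60$ & $141$ & $3.59\times10^4$\\
    \hline
  \end{tabular}
\end{center}
These are constructed examples, and are not estimates of the loss under
observed market prices.  In each of them the loss disappears when the
deterministic problem is discounted as in Remark~\ref{rmk:discount}.

\end{document}
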